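# A Short Proof of Nearly Optimal Bounds for Orthogonal Trace-Sum Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal trace-sum maximization (OTSM) estimates $n$ orthonormal frames from noisy pairwise products. A recent paper shows that its semidefinite relaxation is tight, and that the generalized power method converges linearly, at sampling rate $p\gtrsim\log n/\sqrt n$ and Gaussian noise level $\sigma\lesssim\sqrt{np/\log n}$. We give a short proof of all parts of that theorem. We relax each frame to a matrix of norm at most one and subtract a quadratic penalty. The relaxed problem has a dual certificate whenever the noise is small in operator norm. One leave-one-out comparison, based on this certificate, shows that its maximizer consists of orthonormal frames. The proof needs no auxiliary iterations, blockwise eigenvector estimates or covering argument, and it extends the theorem to $p\gtrsim\log n/n$.

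## 1. Introduction

Aligning several data sets in a common $r$-dimensional frame, as in generalized canonical correlation analysis and Procrustes analysis, leads to the problem

$$\max_{G}\ \langle G,CG\rangle=\sum_{i,j=1}^n\operatorname{tr}(G_i^\top C_{ij}G_j)\quad\text{s.t.}\quad G_i\in\mathbb R^{d_i\times r},\ \ G_i^\top G_i=I_r. \tag{OTSM}$$

Here $G=(G_1;\dots;G_n)$, and $C$ is a symmetric block matrix whose unobserved blocks are zero. The semidefinite relaxation (SDR) studied by Won et al. (2022) is

$$\max_{U\succeq0}\ \langle C,U\rangle\quad\text{s.t.}\quad U_{ii}\preceq I_{d_i},\ \ \operatorname{tr}U_{ii}=r,\ \ i\in[n]. \tag{1}$$

The generalized power method (GPM) instead multiplies repeatedly by $C$ and projects back onto the feasible set of (OTSM).

The standard model for testing both methods is

$$C_{ij}=e_{ij}\big(G_i^\star G_j^{\star\top}+\sigma W_{ij}\big), \tag{2}$$

where $G^\star$ is feasible, $W$ is Gaussian, and $e_{ij}$ is Bernoulli with mean $p$. The manuscript *Nearly Optimal Bounds for Orthogonal Trace-Sum Maximization* (Anonymous, n.d.), which we call the source paper, considers the regime

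$$p\gtrsim\frac{\log n}{\sqrt n},\qquad\sigma\lesssim\sqrt{\frac{np}{\log n}}. \tag{3}$$

Its Theorem 3.1 gives linear convergence of GPM, Frobenius and blockwise error bounds, and tightness of (1).

The difficulty is to bound each block of the noise matrix applied to the optimizer, which itself depends on the noise. The source paper reaches the optimizer through the algorithm. It proves blockwise eigenvector bounds, couples GPM to $n$ auxiliary runs for about $3n^2$ steps, treats later steps separately, and finally certifies the limit. We analyze the optimizer directly and deduce the behavior of the algorithm afterwards.

### 1.1. Main Contributions

C.1 **A certificate that needs no blockwise estimate.** We introduce a penalized problem over a product of operator-norm balls. Its Lagrange multipliers are automatically positive semidefinite. A quadratic growth inequality therefore follows from the operator norm of the noise alone (Lemma 3.4).

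C.2 **Leave-one-out without iteration.** The same inequality proves both stability under deleting one block row and column of the noise, and tightness of (1). We use no eigenvector perturbation theorem and no result of the source paper. The only nonelementary input is a standard bound on the norm of a random matrix with independent entries.

C.3 **A wider range.** One argument covers complete and random observations, down to $p\gtrsim\log n/n$. It also gives a contraction factor $O((1+\sigma)/\sqrt{np})$.

### 1.2. Related Work

**Synchronization.** Bandeira et al. (2017) proved tightness for phase synchronization when $\sigma\lesssim n^{1/4}$. They compared the objective at the optimizer with its value at the truth and then built a dual certificate. Lemmas 3.3 and 3.4 adapt these two devices. For OTSM, certificates and the $n^{1/4}$ bound appear in Won et al. (2021; 2022). Zhu et al. (2021) study GPM with incomplete measurements through a local error bound.

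Our final convergence step uses known ideas. Lemma 3.7 is a variant of the projection inequality of Liu et al. (2023, Lemma 2). The alignment estimate in Appendix F follows Zhong & Boumal (2018) and Ling (2022). W. Zhang & Cui (2026) combine these tools to obtain contraction on a Frobenius ball around the optimizer for $O(3)$. To control that optimizer, they rely on the iterative argument described next.

**Leave-One-Out Technique.** Zhong & Boumal (2018) reached $\sigma\lesssim\sqrt{n/\log n}$ for phases by running leave-one-out copies of GPM. Ling (2022) extended this method to orthogonal groups, and the source paper extended it to OTSM. Comparing an optimizer directly with its leave-one-out version is familiar in convex estimation (El Karoui et al., 2013).

The closest alternative is due to A. Y. Zhang (2025), for fully observed phase synchronization. That work replaces entrywise normalization by a Lipschitz map, applies leave-one-out to a parametrized family of fixed points, and relates the optimizer to the member with a data-dependent parameter. It also obtains high-noise estimates that we do not address. We owe to it the idea of analyzing a stable surrogate. Our surrogate is a single maximization problem, which removes the construction of fixed points, the parameter family and the approximation step.

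**Notation.** Put $D=\sum_i d_i$ and $\bar d=\max_i d_i$, so that $r\le\bar d$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $\bar d$. The constants of the source paper also depend on $\bar d$; see the end of its Appendix A. We write $\|\cdot\|_2$ for the operator norm and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. For $V\in\mathbb R^{D\times r}$, we write $V_i\in\mathbb R^{d_i\times r}$ for its $i$-th block, $s_{\min}(V)$ for its $r$-th singular value, and $P_V^\perp$ for the orthogonal projector onto the complement of its column space. Finally,

$$\mathcal O=\{V:V_i^\top V_i=I_r\ \text{for all }i\}\ \subseteq\ \mathcal B=\{V:\|V_i\|_2\le1\ \text{for all }i\}.$$

Every $V\in\mathcal B$ satisfies $\|V\|_2\le\sqrt n$, and every $V\in\mathcal O$ satisfies $V^\top V=nI_r$.

## 2. Preliminaries

### 2.1. Background

We need one standard fact about maximizing a linear function over the operator-norm ball.

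**Lemma 2.1.** *Let $M\in\mathbb R^{k\times r}$, let $T$ maximize $\langle M,T\rangle$ subject to $\|T\|_2\le1$, and put $\Lambda=(MM^\top)^{1/2}$. Then $\Lambda T=M$ and $\operatorname{tr}\Lambda=\langle M,T\rangle$. If $M$ has rank $r$, then $T^\top T=I_r$.*

*Proof.* Take a singular value decomposition $M=\sum_j s_ju_jv_j^\top$ with all $s_j>0$. Then $\langle M,T\rangle=\sum_js_ju_j^\top Tv_j\le\sum_js_j$, and $\sum_ju_jv_j^\top$ attains this bound. A maximizer therefore has $u_j^\top Tv_j=1$ for every $j$, which forces $Tv_j=u_j$ and $T^\top u_j=v_j$. Since $\Lambda=\sum_js_ju_ju_j^\top$, all three claims follow. ∎

### 2.2. Algorithm

Let $\pi^n(M)$ be a point of $\mathcal O$ nearest to $M$ in Frobenius norm, with ties broken arbitrarily. Equivalently, its $i$-th block maximizes $\langle M_i,\cdot\rangle$ over matrices with orthonormal columns. Scaling $M$ by a positive number does not change the set of nearest points.

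**Spectral initialization.** Let the columns of $\widetilde G$ be eigenvectors for the $r$ largest eigenvalues of $C$, with $\widetilde G^\top\widetilde G=nI_r$. Set $G^0=\pi^n(\widetilde G)$.

**Generalized power method.** For $t\ge0$, set $G^{t+1}=\pi^n(CG^t)$.

### 2.3. Problem Setting

In (2), the signal $G^\star\in\mathcal O$ is deterministic, and we abbreviate it to $Z$. The matrix $W$ is symmetric. Its entries on and above the diagonal are independent centered Gaussians of variance at most $2$, which covers the usual conventions for the diagonal. The variables $e_{ij}=e_{ji}$, $i\le j$, are independent Bernoulli$(p)$ and independent of $W$.

As in the source paper, we count the sampling fluctuation as noise. Define $A$ and $E$ by

$$A=\frac{C}{np}=\frac1nZZ^\top+E. \tag{4}$$

Replacing $C$ by $A$ changes neither the optimizers nor the algorithm.

**Definition 2.2** (Distances). For $V,V'\in\mathbb R^{D\times r}$, let $\|V\|_\infty=\max_i\|V_i\|_F$ and

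$$d_F(V,V')=\min_{Q\in O(r)}\|V-V'Q\|_F,\qquad d_\infty(V,V')=\min_{Q\in O(r)}\|V-V'Q\|_\infty.$$

By the polar decomposition, multiplying $V$ on the right by a suitable orthogonal matrix makes $V'^\top V$ symmetric positive semidefinite. We then call $V$ *aligned* with $V'$. In that case $d_F(V,V')=\|V-V'\|_F$.

## 3. Main Results

**Theorem 3.1** (Overall). *There is a constant $c>0$ with the following property. Suppose that $n\ge3$ and*

$$(1+\sigma)\sqrt{\frac{\log n}{np}}\le c. \tag{5}$$

*Then, with probability at least $1-O(n^{-2})$, problem* (OTSM) *has a maximizer $G^\infty$ that is unique up to right multiplication by $O(r)$, and:*

*(1) For some $\rho\le1/2$ with $\rho\lesssim(1+\sigma)/\sqrt{np}$,*

$$d_F(G^{t+1},G^\infty)\le\rho\,d_F(G^t,G^\infty)\qquad\text{for all }t\ge0.$$

*(2) The estimation errors satisfy*

$$d_F(G^\infty,G^\star)\lesssim\frac{1+\sigma}{\sqrt p},\qquad d_\infty(G^\infty,G^\star)\lesssim(1+\sigma)\sqrt{\frac{\log n}{np}}.$$

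*(3) The matrix $G^\infty(G^\infty)^\top$ is the unique solution of the relaxation* (1).

*Remark 3.2.* This contains Theorem 3.1 of the source paper, where the constant in the bound on $\sigma$ is likewise taken small. Indeed, $p\gtrsim\log n/\sqrt n$ gives $\sqrt{\log n/(np)}\lesssim n^{-1/4}$. Thus (3) implies (5) for large $n$, and the remaining values of $n$ are absorbed in $O(n^{-2})$.

The order $\log n/n$ allowed for $p$ cannot be lowered. If $p\le\frac12\log n/n$, the observation graph has an isolated vertex with probability tending to one. Changing the sign of that block preserves the objective, so uniqueness fails.

Section 3.1 derives the conclusions from two conditions on $E$, and Section 3.2 shows that the model satisfies them. The appendices contain the full proofs.

### 3.1. Deterministic Analysis

#### 3.1.1. Penalized Relaxation

Put $B=A-\frac12I$, and let $X$ be any solution of

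$$\max_{V\in\mathcal B}\ f(V),\qquad f(V)=\langle V,BV\rangle=\langle V,AV\rangle-\tfrac12\|V\|_F^2. \tag{P}$$

A solution exists by compactness. The penalty is constant on $\mathcal O$, so $X$ solves (OTSM) if it lies in $\mathcal O$. Since $\mathcal B$ is a product of convex sets, first-order optimality says that

$$X_i\ \text{ maximizes }\ \langle(BX)_i,T\rangle\ \text{ over }\ \|T\|_2\le1,\qquad i\in[n]. \tag{6}$$

Let $E^{(m)}$ be $E$ with its $m$-th block row and column set to zero. Define $f_m$ like $f$, with $E^{(m)}$ in place of $E$. Let $X^{(m)}$ be the lexicographically smallest maximizer of $f_m$ over $\mathcal B$. It is a Borel function of $E^{(m)}$.

Throughout Section 3.1, fix $0\le\delta\le\eta\le1/(100r)$ and put $\epsilon=4\sqrt r\,\delta\le1/25$. The two conditions on the noise are

$$\|E\|_2\le\delta, \tag{N1}$$

$$\|(EX^{(m)})_m\|_F\le\eta\quad\text{for all }m\in[n]. \tag{N2}$$

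The first lemma applies to both $X$ and the spectral estimate.

**Lemma 3.3** (Localization). *Assume* (N1). *If $V\in\mathbb R^{D\times r}$ satisfies $\|V\|_2\le\sqrt n$ and $f(V)\ge f(Z)$, then $d_F(V,Z)\le\epsilon\sqrt n$. In particular, $s_{\min}(V)\ge\sqrt n/2$.*

Problem (P) is invariant under $O(r)$, so from now on we take $X$ aligned with $Z$. Thus $\|X-Z\|_F\le\epsilon\sqrt n$.

**Lemma 3.4** (Quadratic growth). *Assume* (N1). *For every $U\succeq0$ with $U_{ii}\preceq I_{d_i}$ for all $i$,*

$$f(X)-\langle B,U\rangle\ \ge\ \tfrac14\langle P_X^\perp,U\rangle. \tag{7}$$

This lemma is the reason for introducing (P). The usual certificate for (OTSM) requires a lower bound on every Lagrange multiplier, and hence a blockwise estimate. In (P) the constraints are inequalities, so the multipliers are positive semidefinite, and the penalty adds $\frac12I$ to each of them. The certificate is therefore available before the blockwise estimate, and we can use it to prove that estimate.

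#### 3.1.2. Leave-One-Out Technique

The objectives $f$ and $f_m$ differ only through one block row and column, so $X$ nearly maximizes $f_m$. By (7), $X$ then lies close to the column space of $X^{(m)}$. This transfers (N2) to $X$.

**Proposition 3.5.** *Under* (N1) *and* (N2), *we have $\|EX\|_\infty\le3\eta$.*

#### 3.1.3. Verifying Optimality

Proposition 3.5 implies that every $(BX)_i$ has rank $r$, so Lemma 2.1 places $X$ in $\mathcal O$. A second use of (7) gives tightness.

**Theorem 3.6** (Optimality). *Under* (N1) *and* (N2), *we have $X\in\mathcal O$ and*

$$\|AX-Z\|_\infty\le7\sqrt r\,\eta. \tag{8}$$

*Moreover, $XX^\top$ is the unique solution of* (1), *and the solutions of* (OTSM) *are exactly the matrices $XQ$ with $Q\in O(r)$.*

#### 3.1.4. Spectral Initialization and Convergence

We compare each iterate with $X$. The next inequality holds for every input $M$, so the iterates need no blockwise control.

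**Lemma 3.7.** *Assume* (N1) *and* (N2). *If $G$ is a point of $\mathcal O$ nearest to $M\in\mathbb R^{D\times r}$, then*

$$\|G_i-X_i\|_F\le4\|M_i-(AX)_i\|_F\qquad\text{for all }i\in[n].$$

Taking $M=G=Z$ and using (8) gives

$$\|X-Z\|_\infty\le28\sqrt r\,\eta. \tag{9}$$

Applying the lemma to the GPM update gives convergence.

**Theorem 3.8** (Convergence). *Under* (N1) *and* (N2), *we have $d_F(G^0,X)\le3\epsilon\sqrt n$ and*

$$d_F(G^{t+1},X)\le12\epsilon\,d_F(G^t,X)\qquad\text{for all }t\ge0.$$

### 3.2. Random Observation Model

Condition (N1) is a standard norm bound. Condition (N2) concerns sums of conditionally independent variables, because $X^{(m)}$ is independent of the $m$-th block row of $E$.

**Lemma 3.9.** *There is a constant $K\ge1$ such that, if $n\ge3$ and $np\ge\log n$, then* (N1) *and* (N2) *hold with probability at least $1-O(n^{-2})$ for*

$$\delta=\frac{K(1+\sigma)}{\sqrt{np}},\qquad\eta=\delta\sqrt{\log n}.$$

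*Proof of Theorem 3.1.* Take $c=1/(100\bar dK)$. Then (5) gives $np\ge\log n$ and $\delta\le\eta\le1/(100r)$. Work on the event of Lemma 3.9 and set $G^\infty=X$. Theorem 3.6 gives optimality, uniqueness and part (3). Part (2) follows from $\|X-Z\|_F\le4\delta\sqrt{nr}$ and (9). Theorem 3.8 gives part (1) with $\rho=12\epsilon=48\sqrt r\,\delta\le12/25$. ∎

## 4. Conclusion

For OTSM, tightness reduces to showing that the maximizer of a penalized problem has orthonormal blocks. The certificate for that problem depends only on the operator norm of the noise, and it supplies the stability needed for leave-one-out. The error bounds and the convergence of GPM then follow from elementary inequalities. We have not optimized the constant in (5) or its dependence on the block dimensions.

## References

Anonymous. Nearly optimal bounds for orthogonal trace-sum maximization. Manuscript under review at ICML, n.d.

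Bandeira, A. S., Boumal, N., and Singer, A. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming*, 163, 2017.

Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4):2479–2506, 2016.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 2013.

Ling, S. Improved performance guarantees for orthogonal group synchronization via generalized power method. *SIAM Journal on Optimization*, 32:1018–1048, 2022.

Liu, H., Yue, M.-C., and So, A. M.-C. A unified approach to synchronization problems over subgroups of the orthogonal group. *Applied and Computational Harmonic Analysis*, 66, 2023.

Won, J.-H., Zhou, H., and Lange, K. Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

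Won, J.-H., Zhang, T., and Zhou, H. Orthogonal trace-sum maximization: Tightness of the semidefinite relaxation and guarantee of locally optimal solutions. *SIAM Journal on Optimization*, 32, 2022.

Zhang, A. Y. Tightness of SDP and Burer–Monteiro factorization for phase synchronization in high-noise regime. arXiv:2510.01522, 2025.

Zhang, W. and Cui, C. Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054, 2026.

Zhong, Y. and Boumal, N. Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, 28, 2018.

Zhu, L., Wang, J., and So, A. M.-C. Orthogonal group synchronization with incomplete measurements: Error bounds and linear convergence of the generalized power method. arXiv:2112.06556, 2021.

# Appendices

## A. Proof of Lemma 3.3

Align $V$ with $Z$. Then $S=Z^\top V/n$ satisfies $0\preceq S\preceq I$, so

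$$\tfrac1n\|Z^\top V\|_F^2=n\operatorname{tr}S^2\le n\operatorname{tr}S=\langle Z,V\rangle.$$

Consequently,

$$f(V)\le\tfrac{nr}2-\tfrac12\|V-Z\|_F^2+\langle V,EV\rangle,\qquad f(Z)=\tfrac{nr}2+\langle Z,EZ\rangle.$$

The hypothesis $f(V)\ge f(Z)$ now gives

$$\tfrac12\|V-Z\|_F^2\le\langle V-Z,E(V+Z)\rangle\le2\delta\sqrt{nr}\,\|V-Z\|_F.$$

Hence $\|V-Z\|_F\le\epsilon\sqrt n$. Since $s_{\min}(Z)=\sqrt n$, we also have $s_{\min}(V)\ge(1-\epsilon)\sqrt n\ge\sqrt n/2$. ∎

## B. Proof of Lemma 3.4

Apply Lemma 2.1 to each block in (6). This gives a block diagonal matrix $\Lambda\succeq0$ with

$$\Lambda X=BX,\qquad\operatorname{tr}\Lambda=\langle BX,X\rangle=f(X).$$

Put

$$L=\Lambda-B=\Lambda+\tfrac12I-E-\tfrac1nZZ^\top.$$

If $Z^\top v=0$, then $v^\top Lv\ge(\frac12-\delta)\|v\|_2^2\ge\frac14\|v\|_2^2$. These vectors form a subspace of codimension $r$. By the Courant–Fischer theorem, $L$ has at most $r$ eigenvalues below $\frac14$.

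On the other hand, $LX=0$, and $X$ has rank $r$ by Lemma 3.3. The column space of $X$ thus accounts for all eigenvalues below $\frac14$, and $L\succeq\frac14P_X^\perp$.

Finally, $U_{ii}\preceq I$ gives $\langle\Lambda,U\rangle\le\operatorname{tr}\Lambda=f(X)$. Since $U\succeq0$,

$$f(X)-\langle B,U\rangle\ge\langle L,U\rangle\ge\tfrac14\langle P_X^\perp,U\rangle.\qquad∎$$

## C. Proof of Proposition 3.5

Fix $m$ and write $Y=X^{(m)}$. The matrix $E^{(m)}$ is a principal submatrix of $E$ padded with zeros, so $\|E^{(m)}\|_2\le\delta$. Lemmas 3.3 and 3.4 therefore apply to $f_m$ and its maximizer $Y$.

Decompose

$$X=YR+H,\qquad H=P_Y^\perp X,\qquad h=\|H\|_F.$$

Since $\|YR\|_2\le\|X\|_2\le\sqrt n$ and $s_{\min}(Y)\ge\sqrt n/2$, we have $\|R\|_2\le2$. Thus

$$\|(EX)_m\|_F\le2\|(EY)_m\|_F+\delta h\le(2+h)\eta. \tag{10}$$

It remains to show that $h\le1$. Every $V\in\mathcal B$ has $\|V_m\|_F\le\sqrt r$, so

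$$|f(V)-f_m(V)|=\big|2\langle V_m,(EV)_m\rangle-\langle V_m,E_{mm}V_m\rangle\big|\le2r\|(EV)_m\|_F+r\eta. \tag{11}$$

Apply Lemma 3.4 to $f_m$ with $U=XX^\top$, and then use $f(Y)\le f(X)$:

$$\frac{h^2}4\le f_m(Y)-f_m(X)\le\big[f(X)-f_m(X)\big]-\big[f(Y)-f_m(Y)\big].$$

By (10), (11) and (N2), the right side is at most $(5+2h)r\eta+3r\eta$. Since $r\eta\le1/100$, we obtain $25h^2\le8+2h$. This forces $h\le1$, and (10) completes the proof. ∎

## D. Proof of Theorem 3.6

**Step 1:** $X\in\mathcal O$.

By (4),

$$(AX)_i-Z_i=\tfrac1nZ_iZ^\top(X-Z)+(EX)_i.$$

By Lemma 3.3 and Proposition 3.5, the Frobenius norm of this matrix is at most $\epsilon+3\eta\le7\sqrt r\,\eta<\frac12$. This proves (8), and it also gives

$$\|(BX)_i-Z_i\|_2\le\|(AX)_i-Z_i\|_2+\tfrac12\|X_i\|_2<1.$$

As $Z_i$ has orthonormal columns, $(BX)_i$ has rank $r$. By (6) and Lemma 2.1, $X_i^\top X_i=I_r$.

**Step 2:** Tightness and uniqueness.

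By Step 1, $XX^\top$ is feasible for (1). Every feasible $U$ has trace $nr$, so Lemma 3.4 yields

$$\langle A,XX^\top-U\rangle=\langle B,XX^\top-U\rangle\ge\tfrac14\langle P_X^\perp,U\rangle\ge0.$$

Thus $XX^\top$ is optimal. If $U$ is also optimal, then $P_X^\perp U^{1/2}=0$, so $U=XMX^\top$ for a symmetric $r\times r$ matrix $M$. The constraints on $U_{11}=X_1MX_1^\top$ give $M\preceq I_r$ and $\operatorname{tr}M=r$. Hence $M=I_r$.

For every $G\in\mathcal O$, the matrix $GG^\top$ is feasible for (1). So $G$ solves (OTSM) exactly when $GG^\top=XX^\top$, that is, when $G=XQ$ with $Q\in O(r)$. ∎

## E. Proof of Lemma 3.7

Put $\Delta=G_i-X_i$. Since $X\in\mathcal O$, the choice of $G$ gives $\langle M_i,\Delta\rangle\ge0$. Condition (6) gives $\langle(BX)_i,\Delta\rangle\le0$. The equality $\|G_i\|_F=\|X_i\|_F$ gives $\langle X_i,\Delta\rangle=-\frac12\|\Delta\|_F^2$. Therefore

$$\langle M_i-(AX)_i,\Delta\rangle=\langle M_i,\Delta\rangle-\langle(BX)_i,\Delta\rangle-\tfrac12\langle X_i,\Delta\rangle\ge\tfrac14\|\Delta\|_F^2.$$

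The Cauchy–Schwarz inequality finishes the proof. ∎

## F. Proof of Theorem 3.8

**Step 1:** Initialization.

The matrix $\widetilde G$ maximizes $f$ subject to $V^\top V=nI_r$, so $f(\widetilde G)\ge f(Z)$. Lemma 3.3 gives $d_F(\widetilde G,Z)\le\epsilon\sqrt n$. Since $G^0$ is nearest to $\widetilde G$ in $\mathcal O$, and $\mathcal O$ contains every $ZQ$, we also have $\|G^0-\widetilde G\|_F\le\epsilon\sqrt n$. Together with $\|X-Z\|_F\le\epsilon\sqrt n$, these bounds give $d_F(G^0,X)\le3\epsilon\sqrt n$.

**Step 2:** Contraction.

Suppose that $h=d_F(G^t,X)\le3\epsilon\sqrt n$. Choose $Q\in O(r)$ so that $G=G^tQ$ is aligned with $X$. Put $H=G-X$ and $S=X^\top G/n$. Then $\|H\|_F=h$ and $0\preceq S\preceq I$, so

$$\|X^\top H\|_F=n\|I-S\|_F\le n\operatorname{tr}(I-S)=\tfrac12h^2.$$

It follows that

$$\|Z^\top H\|_F\le\tfrac12h^2+\|Z-X\|_F\,h\le\tfrac52\epsilon\sqrt n\,h.$$

Since $\delta\le\epsilon/4$, equation (4) gives

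$$\|AH\|_F\le n^{-1/2}\|Z^\top H\|_F+\delta h\le3\epsilon h.$$

Now $G^{t+1}Q$ is a point of $\mathcal O$ nearest to $AG$. Squaring the inequality of Lemma 3.7 and summing over the blocks, we get

$$d_F(G^{t+1},X)\le\|G^{t+1}Q-X\|_F\le4\|AH\|_F\le12\epsilon h.$$

Since $12\epsilon<1$, the hypothesis of this step holds again at time $t+1$. ∎

## G. Proof of Lemma 3.9

We use the following form of the norm bound of Bandeira & van Handel (2016). The Gaussian case is their Corollary 3.9, and the bounded case is their Corollary 3.12 with Remark 3.13.

**Lemma G.1.** *Let $M$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered, with $\max_a\sum_b\mathbb EM_{ab}^2\le v$. Suppose that the entries are all Gaussian with variance at most $2$, or all bounded by $1$ in absolute value. Then, for an absolute constant $K_0$ and all $t\ge0$,*

$$\mathbb P\big(\|M\|_2>K_0(\sqrt v+t)\big)\le N\exp(-t^2).$$

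**Step 1:** Condition (N1).

Let $\Gamma=[e_{ij}-p]\in\mathbb R^{n\times n}$, $W_\Omega=[e_{ij}W_{ij}]$ and $F=\operatorname{BlkDiag}(Z_1,\dots,Z_n)$. Then $\|F\|_2=1$ and

$$npE=F(\Gamma\otimes I_r)F^\top+\sigma W_\Omega.$$

Lemma G.1 with $v=np$ and $t^2=3\log n$ gives $\|\Gamma\|_2\lesssim\sqrt{np}$ with probability at least $1-n^{-2}$. On this event, for every $i$,

$$\Big(\sum_je_{ij}\Big)^{1/2}=\Big(\sum_je_{ij}^2\Big)^{1/2}\le\|\Gamma\|_2+p\sqrt n\lesssim\sqrt{np}.$$

Condition on such a sampling pattern. Then $W_\Omega$ is Gaussian, and Lemma G.1 applies with $v=2\bar d\max_i\sum_je_{ij}\lesssim np$ and $t^2=\log(Dn^2)\lesssim np$. It gives $\|W_\Omega\|_2\lesssim\sqrt{np}$ with conditional probability at least $1-n^{-2}$. Hence $\|E\|_2\lesssim(1+\sigma)/\sqrt{np}$ with probability at least $1-2n^{-2}$.

**Step 2:** Condition (N2).

Fix $m$ and condition on all $(e_{ij},W_{ij})$ with $i,j\ne m$. This fixes $Y=X^{(m)}\in\mathcal B$ and does not change the law of the $m$-th block row. Fix $(a,b)\in[d_m]\times[r]$, and let $\zeta_j$ be the $(a,b)$ entry of

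$$(1+\sigma)^{-1}\big(Z_mZ_j^\top+\sigma W_{mj}\big)Y_j.$$

The $\zeta_j$ are independent Gaussians, independent of the $e_{mj}$, with means in $[-1,1]$ and variances at most $2$. In particular, $\mathbb E[\zeta_j^2\exp|\zeta_j|]\le K_1$ for an absolute constant $K_1$. The $(a,b)$ entry of $(EY)_m$ equals $(1+\sigma)T/(np)$, where

$$T=\sum_{j=1}^n\big(e_{mj}\zeta_j-p\,\mathbb E\zeta_j\big).$$

We have $\mathbb E\exp(\lambda e_{mj}\zeta_j)=1+p\,\mathbb E[\exp(\lambda\zeta_j)-1]$. Using $\log(1+x)\le x$ and $\exp(x)-1-x\le x^2\exp|x|$, we obtain, for $|\lambda|\le1$,

$$\log\mathbb E\exp(\lambda T)\le p\sum_{j=1}^n\mathbb E\big[\exp(\lambda\zeta_j)-1-\lambda\zeta_j\big]\le K_1np\lambda^2.$$

Since $np\ge\log n$, we may take $\lambda=\pm\sqrt{\log n/(np)}$. Markov's inequality then gives

$$\mathbb P\Big(|T|>(K_1+3)\sqrt{np\log n}\Big)\le2n^{-3}.$$

Remove the conditioning and take a union bound over the at most $n\bar d^{\,2}$ triples $(m,a,b)$. With probability at least $1-2\bar d^{\,2}n^{-2}$,

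$$\max_m\|(EX^{(m)})_m\|_F\le\bar d\,(K_1+3)(1+\sigma)\sqrt{\frac{\log n}{np}}.$$

Choosing $K$ at least as large as the constants in both steps proves the lemma. ∎
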